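# Comparative Learning in Regression and Decision Making

Claude

*Autonomous unpublished manuscript*

**Abstract.** In comparative learning, outcomes follow an unknown model from a source class, and the learner must match the best policy in a benchmark class. Hu and Peale (2023) characterized this task for noiseless binary labels. For regression and correlation maximization they proved upper bounds, but a characterization remained open. We give one for every bounded loss over finitely many outcomes. Its key quantity, the regret dimension, determines the threshold of attainable accuracy exactly. It also determines the sample complexity up to logarithms and factors polynomial in the accuracy and the number of outcomes. When the context distribution is known, we characterize the task by a covering number. For convex losses and binary labels we prove refined rates, which are optimal up to logarithmic factors for several broad families of classes.

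## 1 Introduction

Data-driven decisions usually rest on one of two kinds of prior knowledge. A retailer may trust a family of demand models, fit one, and order accordingly. It may instead fix a family of ordering rules and search for the best one without modeling demand. The first approach pays for the complexity of the models, and the second pays for the complexity of the rules.

*Comparative learning* (Hu and Peale 2023) uses both kinds of knowledge. The outcomes follow a model in a source class $S$, and the learner competes with a benchmark class $B$. Few samples may suffice even if neither class is learnable alone. For noiseless binary labels, the sample complexity is governed by the largest set that both classes shatter.

The real-valued problem is less well understood. Hu and Peale bound the sample complexity of correlation maximization, and of regression with convex Lipschitz losses, by the mutual fat-shattering dimension. They also show that neither task is symmetric in $S$ and $B$, so this symmetric dimension cannot characterize them. When the context distribution is known, symmetry fails even for noiseless binary labels (see their Table 1). To our knowledge, none of these tasks has been characterized since. We therefore ask:

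> *For which source classes, benchmark classes and losses can a learner match the benchmark, and how many samples does it need?*

The answer is expressed through conflicts. Several source–benchmark pairs conflict at a context if every action there is beaten by the benchmark under at least one of them. Learning is hard exactly when conflicts can be placed independently at many contexts.

### 1.1 Our contribution

1. **A distribution-free characterization.** We define the regret dimension $\dim_\gamma$ for any bounded loss with $K$ outcomes. Up to logarithms and powers of $K$, the sample complexity at accuracy $\epsilon$ is at most of order $\dim_{\epsilon/2}/\epsilon^2$ (Theorem 1). It is at least of order $\epsilon\dim_{2\epsilon}$, less an additive $O(1/\epsilon)$ (Theorem 2). Both powers of $\epsilon$ are attained. For convex Lipschitz losses and binary labels, the dimension has an explicit form that is bounded by the mutual fat-shattering dimension and can be zero when the latter is infinite.

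2. **A known-marginal characterization.** For a fixed context distribution, the task is learnable exactly when, at every accuracy, one finite list of policies contains a good policy for each source. The logarithm of the smallest list size determines the sample complexity up to polynomial factors in the accuracy (Theorem 3).

3. **Sharp rates.** For convex losses and binary labels, we weight each conflict by the number of labels needed to resolve it (Theorem 4). Up to logarithms, this gives the minimax regret for every convex source class in two settings: classification against an arbitrary benchmark class, and well-specified decision making. It also extends the classical squared-loss rate $n^{-2/(2+\alpha)}$, $\alpha\le2$, from one class to a pair (Corollary 3).

### 1.2 Relevant literature

**Learning with two classes.** The closest work is Hu and Peale (2023), whose regression bound goes through multicalibration and the omnipredictors of Gopalan et al. (2022). Hu, Peale and Reingold (2022) characterize multiaccuracy under a known marginal by metric entropy. Multiaccuracy error is a seminorm, so packing arguments apply to it. Regret against a benchmark is not a distance and can be negative.

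**Dimensions and compression.** Alon et al. (1997) developed the scale-sensitive theory for one class. Our Lemma 2 extends the disambiguation argument of Alon et al. (2021), which counts shattered sets, from partial binary concepts to arbitrary hypergraphs of conflicts. Shattering with more than two values per point appears in Daniely et al. (2015) and in the list learning theory of Charikar and Pabbaraju (2023). We pass from prediction to compression by the minimax method of Moran and Yehudayoff (2016) and David et al. (2016). Theorem 3 starts from the random covers of Benedek and Itai (1991) and Hopkins et al. (2022).

**Minimax rates.** Yang and Barron (1999) derive rates from mutual information, and Rakhlin et al. (2017) treat squared-loss regret for one class. Our proof of Theorem 4 views regret as a Jensen gap (Abernethy et al. 2009) and chains mutual information (Asadi et al. 2018). It ends with a transductive online-to-batch conversion, as in Qian et al. (2024).

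**Organization.** Section 2 defines the problem and the dimension. Section 3 proves the main upper bound. Section 4 gives the lower bounds and characterizations, and Section 5 gives the sharp rates.

**Notation.** We write $\lesssim$ for inequality up to a universal constant, $[m]=\{1,\dots,m\}$, and $\Delta_K$ for the distributions on $[K]$. Logarithms are natural. All distributions are discrete, so no measurability questions arise.

## 2 The Setting

### 2.1 Problem Setup

**Decisions and losses.** We are given a context set $\mathcal X$, an action set $\mathcal A$, and a loss $\ell:\mathcal A\times[K]\to[0,1]$, where $K\ge2$. Let $\mathcal Q$ be the set of *mixed actions*, that is, finitely supported distributions on $\mathcal A$. For $q\in\mathcal Q$ and $p\in\Delta_K$, the expected loss is denoted $\ell(q,p)$. A policy is a map $f:\mathcal X\to\mathcal Q$.

**The two classes.** The source class $S$ is a nonempty set of maps $s:\mathcal X\to\Delta_K$. The benchmark class $B$ is a nonempty set of maps $b:\mathcal X\to\mathcal A$. The learner knows both classes. It receives $n$ independent examples with $X\sim\mu$ and $Y\sim s(X)$, for an unknown $s\in S$. It may be randomized and may output any policy.

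**Performance measure.** Define
$$L_s(f)=\mathbb E_{x\sim\mu}\,\ell(f(x),s(x)),\qquad \operatorname{Reg}_s(f)=L_s(f)-\inf_{b\in B}L_s(b).$$
Let $n^*(\epsilon,\delta)$ be the least sample size with which some learner has regret at most $\epsilon$ with probability at least $1-\delta$, for all $\mu$ and $s$. Define $n^*_\mu(\epsilon,\delta)$ in the same way for one known $\mu$.

**The convex binary case.** By this we mean that outcomes lie in $\{0,1\}$, that $\mathcal A=[0,1]$, and that $\ell(\cdot,y)$ is convex and 1-Lipschitz. We identify $s(x)$ with $\mathbb P(Y=1\mid x)$. Replacing a mixed action by its mean never increases the loss.

Correlation maximization is, after rescaling, the loss $a+y-2ay$. The squared loss is $(a-y)^2/2$. For these two losses our results also cover labels in $[0,1]$ when only their conditional mean $s$ is specified. Indeed, regret depends only on $s$, and the learner can replace each label $y$ by a Bernoulli$(y)$ draw.

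### 2.2 The Regret Dimension

The pointwise regret of a mixed action under a pair $(s,b)$ is
$$r_{s,b}(x,q)=\ell(q,s(x))-\ell(b(x),s(x)).$$

**Definition 1 (regret dimension).** Let $\gamma>0$. Distinct contexts $x_1,\dots,x_d$ are *$\gamma$-shattered* if there are colorings $c_1,\dots,c_d:\mathcal Q\to[K]$ such that, for every $j\in[K]^d$, some $(s,b)\in S\times B$ satisfies
$$r_{s,b}(x_i,q)\ge\gamma\qquad\text{for all } i \text{ and all } q \text{ with } c_i(q)=j_i .$$
We let $\dim_\gamma$ be the supremum of such $d$.

Thus an adversary can penalize one color at each context, and can choose these colors independently.

For comparison, say that a real-valued class *straddles* closed intervals $I_1,\dots,I_d$ at $x_1,\dots,x_d$ if, for every $\xi\in\{\pm1\}^d$, it has a member $f$ with $f(x_i)\ge\max I_i$ when $\xi_i=1$ and $f(x_i)\le\min I_i$ when $\xi_i=-1$. The mutual fat-shattering dimension $\operatorname{fat}_\beta(S,B)$ is the largest number of contexts at which each of the two classes straddles intervals of length $2\beta$. We write $\operatorname{afat}_\beta(S,B)$ when both classes must use the same intervals.

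## 3 Analysis of the Distribution-Free Problem

### 3.1 Symbols and conflicts

Fix a resolution $\eta\in(0,1)$ and an $\eta$-net of $\Delta_K$ in $\ell_1$ with at most $(3/\eta)^K$ points. The *symbol* of $(s,b)$ at $x$ is $z=(p,v)$. Here $p$ is a net point nearest to $s(x)$, and $v$ is $\ell(b(x),s(x))$ rounded down to a multiple of $\eta$. Let $\Sigma$ be the set of symbols that occur, so that $|\Sigma|\le(3/\eta)^{K+1}$.

Put $w_z(q)=\ell(q,p)-v\in[-1,1]$. If $z$ is the symbol of $(s,b)$ at $x$, then
$$|w_z(q)-r_{s,b}(x,q)|\le2\eta\qquad\text{for all }q.\tag{1}$$

Fix a level $\lambda>2\eta$. A nonempty set $E\subseteq\Sigma$ is a *conflict* if $\max_{z\in E}w_z(q)\ge\lambda$ for every $q$. Taking $q=b(x)$ in (1) shows that a single symbol is never a conflict. The conflicts of size at most $K$ are called *edges*. They form a family $\mathcal E$ with $|\mathcal E|\le|\Sigma|^K$. A set is *free* if it contains no edge.

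**Lemma 1.** *Every conflict carries a distribution $\nu$, supported on at most $K$ symbols, with $\mathbb E_{z\sim\nu}w_z(q)\ge\lambda$ for all $q$. Consequently, for every free set $\Lambda$, some $q$ has $w_z(q)<\lambda$ for all $z\in\Lambda$.*

The next lemma holds for any finite alphabet $\Sigma$ and any family $\mathcal E$ of edges. A *cube* of $V\subseteq\Sigma^m$ is a set $U\subseteq[m]$, together with edges $(E_t)_{t\in U}$, such that the projection of $V$ on $U$ contains $\prod_{t\in U}E_t$. Its size is $|U|$.

**Lemma 2.** *Suppose that every edge has between $2$ and $k$ elements, and that every cube of a nonempty $\mathcal H\subseteq\Sigma^m$ has size at most $d$. Let $D=kd\log(1+m|\mathcal E|)$.*

*(a) There are free sets $\Lambda_t(z_1,\dots,z_{t-1})$ such that each $h\in\mathcal H$ has $h_t\notin\Lambda_t(h_1,\dots,h_{t-1})$ for at most $D$ indices $t$.*

*(b) The set $\mathcal H$ can be partitioned into at most $(1+m|\Sigma|)^D$ parts such that, within each part, the symbols at each coordinate form a free set.*

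Both lemmas are proved in Appendix A.

### 3.2 Sample-complexity upper bound

**Theorem 1.** *Let $\gamma,\tau,\delta\in(0,1)$ and $d\ge\max\{1,\dim_\gamma\}$. Then*
$$n^*(\gamma+\tau,\delta)\lesssim\frac{K^6d\log^3(Kd/\tau)+\log(1/\delta)}{\tau^2}.$$

The guaranteed regret has two parts:

1. The term $\gamma$ accounts for the conflicts that the learner leaves unresolved. Its coefficient is one, which will give the exact threshold of learnability.
2. The term $\tau$ is the statistical error of resolving the others. The learner builds a finite family of policies from the contexts alone, and uses the labels only to select among them.

### 3.3 Proof of Theorem 1

Set $\eta=\tau/10$ and $\lambda=\gamma+2\eta$. Fix $\mu$, the true source $s$, and a benchmark $b$ whose risk is within $\eta$ of the infimum. Let $h(x)$ be the symbol of $(s,b)$ at $x$.

**Step 1: cubes are shattered.** Given contexts $x_1,\dots,x_m$, let $\mathcal H\subseteq\Sigma^m$ consist of the symbol sequences of all pairs in $S\times B$. Consider a cube of $\mathcal H$. Its contexts are distinct, because each edge has at least two elements.

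List $E_t$ as $z_{t,1},\dots,z_{t,K}$, with repetitions if needed. Color each $q$ by an index $j$ for which $w_{z_{t,j}}(q)\ge\lambda$. By (1), these colorings satisfy Definition 1. Hence every cube has size at most $d$.

Since $\log|\Sigma|^K\lesssim K^2\log(2/\tau)$, we can fix $m\lesssim K^4d\log(Kd/\tau)$ so that Lemma 2, with $k=K$, gives $D\le m/(4K)$.

**Step 2: a short description of a good policy.** A *hint* is a tuple $(t;x_1,\dots,x_m;z_1,\dots,z_m)$. It assigns a free set to each context $x$ as follows: replace $x_t$ by $x$, form $\mathcal H$ on the resulting sequence, and return $\Lambda_t(z_1,\dots,z_{t-1})$. The hint *misses* $x$ if this set does not contain $h(x)$.

Let $\rho$ be any distribution on the sample contexts $X_1,\dots,X_n$. Draw $x,x_1,\dots,x_m$ independently from $\rho$, draw $t$ uniformly from $[m]$, and set $z_i=h(x_i)$. By Lemma 2(a), the resulting hint misses $x$ with probability at most $1/(4K)$. The minimax theorem therefore gives a distribution over hints, built from sample contexts, that misses each $X_i$ with probability at most $1/(4K)$.

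Draw $T=3K\lceil\log 2n\rceil$ hints independently from this distribution. By the Chernoff bound, a given $X_i$ is missed at least $T/K$ times with probability at most $(e/4)^{T/K}\le1/(2n)$. So some $T$-tuple of hints misses every $X_i$ fewer than $T/K$ times.

For any $T$-tuple of hints, let $\Lambda(x)$ consist of the symbols that are absent from fewer than $T/K$ of the $T$ sets assigned to $x$. Any $K$ such symbols lie together in one assigned set, so $\Lambda(x)$ is free. Let $f(x)$ be the mixed action that Lemma 1 provides for $\Lambda(x)$. For the tuple found above, (1) shows that the resulting policy $f^*$ satisfies
$$r_{s,b}(X_i,f^*(X_i))\le\gamma+4\eta\qquad\text{for all }i.\tag{2}$$

**Step 3: selection.** The learner enumerates all $T$-tuples of hints built from sample contexts and arbitrary symbols. It returns the policy $\hat f$ of least empirical loss.

There are at most $(mn^m|\Sigma|^m)^T$ choices of positions, sample indices and symbols. For a fixed choice, the policy depends on at most $mT$ examples and is independent of the others. Apply Hoeffding's inequality to those others and take a union bound. With probability at least $1-\delta$, for every enumerated $f$, the sample means of $\ell(f(X),Y)$ and $r_{s,b}(X,f(X))$ are within
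$$\zeta\lesssim\sqrt{\frac{mT\log(2n|\Sigma|)+\log(1/\delta)}{n}}$$
of $L_s(f)$ and $L_s(f)-L_s(b)$, respectively. On this event, (2) gives
$$\operatorname{Reg}_s(\hat f)\le L_s(f^*)-L_s(b)+2\zeta+\eta\le\gamma+5\eta+3\zeta .$$
The stated sample size makes $\zeta\le\tau/6$, which completes the proof. ∎

## 4 Lower Bounds and Learnability

The proofs for this section are in Appendix B.

### 4.1 Distribution-free lower bound

**Theorem 2.** *Let $0<\tau<\gamma<1$, and let $d$ be an integer with $1\le d\le\dim_\gamma$. There is a marginal $\mu$ such that*
$$n^*_\mu(\gamma-\tau,1/2)+\frac{16}{\tau}\gtrsim\frac{\tau d}{K^5\log^2(2d/\tau)} .$$

Definition 1 does not fix the values of the witnessing sources, so a label at one context could reveal the penalized color at another. The proof removes this leakage by using Lemma 2 to extract a large cube at a fine resolution.

### 4.2 Known-marginal bounds

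Let $N_\mu(\epsilon)$ be the least size of a set $F$ of policies such that $\min_{f\in F}\operatorname{Reg}_s(f)\le\epsilon$ for every $s\in S$.

**Theorem 3.** *For every $\mu$ and all $\epsilon,\tau,\delta\in(0,1)$,*
$$n^*_\mu(\epsilon+\tau,\delta)\le\left\lceil\frac{2\log(2N_\mu(\epsilon)/\delta)}{\tau^2}\right\rceil,\qquad n^*_\mu(\epsilon,1/2)\ge\frac{\log N_\mu(\epsilon+\tau)-\log(101K/\tau^2)}{2\log K}.$$
*The same bounds hold if both the learner's outputs and the members of $F$ must be deterministic policies.*

### 4.3 When can the benchmark be matched?

Theorems 1 and 2 immediately give the following.

**Corollary 1 (characterization).** *Let $\gamma^*=\inf\{\gamma>0:\dim_\gamma<\infty\}$. If $\epsilon>\gamma^*$, then $n^*(\epsilon,\delta)<\infty$ for every $\delta>0$. If $0<\epsilon<\gamma^*$, then $\sup_\mu n^*_\mu(\epsilon,1/2)=\infty$. In particular, the task is learnable if and only if $\dim_\gamma$ is finite for every $\gamma>0$.*

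In the convex binary case, thresholds can replace the colorings. Let $\operatorname{tdim}_\gamma$ be the supremum of $d$ for which there are distinct contexts $x_i$ and actions $\theta_i$ such that every $\xi\in\{\pm1\}^d$ has a pair $(s,b)$ with
$$\xi_i(b(x_i)-\theta_i)>0\quad\text{and}\quad r_{s,b}(x_i,\theta_i)\ge\gamma\qquad\text{for all }i.\tag{3}$$
The second condition reads $(b-\theta)(2s-1)\ge\gamma$ for correlation maximization, and $(b-\theta)(2s-b-\theta)\ge2\gamma$ for the squared loss.

**Corollary 2.** *In the convex binary case, Theorems 1 and 2 and Corollary 1 hold with $\operatorname{tdim}$ in place of $\dim$. Moreover, $\operatorname{tdim}_\gamma\le\operatorname{fat}_{\gamma/2}(S,B)$.*

**Remark 1 (mutual shattering is not enough for hardness).** Take the squared loss on an infinite domain. Let $S$ contain all functions into $[0.4,0.6]$ and $B$ all functions into $\{0,1\}$. Then even $\operatorname{afat}_{0.1}$ is infinite. Yet the action $1/2$ beats every benchmark at every context, so the regret dimension is zero.

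**Remark 2 (both powers of the accuracy occur).** Take correlation maximization on $\mathcal X=[d]$, with $\epsilon\le1/8$ and a small constant $\delta$. Both pairs below have dimension $d$ at every scale $\gamma\le2\epsilon$.

The pair $S=[0,1]^d$, $B=\{0,1\}^d$ is agnostic classification. It requires order $d/\epsilon^2$ examples (Anthony and Bartlett 1999, Chapter 5).

For the pair $S=\{0,1\}^d$, $B=\{1/2\pm2\epsilon\}^d$, memorize the sample and predict $1/2$ elsewhere, as in weak learning (Goldman et al. 1995). The regret is at most $\epsilon$ once the observed contexts have mass $2\epsilon$. Until then, each draw reveals a new context of mass at least $1/(2d)$ with probability at least $1/4$. So $O(1+\epsilon d)$ examples suffice.

## 5 Sharp Rates for Convex Losses

We now work in the convex binary case and study the minimax expected regret
$$R_n=\inf_{\text{learners}}\ \sup_{\mu,s}\ \mathbb E\operatorname{Reg}_s(\hat f).$$
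The proofs for this section are in Appendix C.

For a closed interval $A\subseteq[0,1]$ of actions, let $\Phi_A(p)=\min_{a\in A}\ell(a,p)$, and write $\Phi=\Phi_{[0,1]}$. For $P=[p-\sigma,p+\sigma]\subseteq[0,1]$ with $\sigma>0$, define
$$\chi(P)=\frac{\sigma^2}{p(1-p)},\qquad G(P,A)=\Phi(p)-\frac{\Phi_A(p-\sigma)+\Phi_A(p+\sigma)}2 .$$
About $1/\chi(P)$ labels are needed to tell the endpoints of $P$ apart. The quantity $G(P,A)$ is the advantage, over an uninformed learner, of a benchmark that knows the endpoint but must act in $A$.

We use two weighted dimensions. Each is the supremum of $\sum_i1/\chi(P_i)$ over finitely many distinct contexts $x_i$ and intervals $P_i$, subject to a condition.

- For $W(\epsilon)$, the class $S$ straddles the $P_i$, and $B$ straddles intervals $A_i$ with $G(P_i,A_i)\ge\epsilon$.
- For $W_0(\epsilon)$, we have $G(P_i,[0,1])\ge\epsilon$. Moreover, for every choice of endpoints, some source takes exactly those values and some benchmark acts optimally for them.

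**Theorem 4.** *Let $n\ge2$ and $\epsilon>0$.*

*(a) If $W(\epsilon)\le n$, then $R_n\lesssim(\epsilon+n^{-2})\log^3n$.*

*(b) If $W_0(\epsilon)>n$, then $R_n\ge\epsilon/32$.*

**Corollary 3.** *(a) Let $S$ be convex. Suppose either that $B$ contains an optimal policy for each source, or that the task is correlation maximization and $B$ is $\{0,1\}$-valued. With $\epsilon_n=\sup(\{0\}\cup\{\epsilon>0:W(\epsilon)>n\})$,*
$$\epsilon_n\lesssim\max\{R_n,0\}\lesssim(\epsilon_n+n^{-2})\log^3n .$$

*(b) For the squared loss, if $\operatorname{afat}_\beta(S,B)=O(\beta^{-\alpha})$ with $\alpha>0$, then*
$$R_n=\tilde O\big(n^{-2/(2+\alpha)}+n^{-1/\alpha}\big).$$
*If both classes are convex, sources take values in $[1/4,3/4]$, and $\operatorname{afat}_\beta=\Omega(\beta^{-\alpha})$ as $\beta\to0$, then $R_n=\Omega(n^{-2/(2+\alpha)})$.*

The bounds in (b) match for $\alpha\le2$. The exponents are those of Rakhlin et al. (2017), but $\alpha$ now measures only what the two classes share. Each class may have infinite fat-shattering dimension.

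## 6 Concluding Remarks

The regret dimension characterizes distribution-free comparative learning for every bounded loss over finitely many outcomes, and a covering number does so for a known marginal. These results are statistical: the learners are not computationally efficient, and we have not optimized the powers of $K$. The two bounds of Theorem 4 need not match outside the cases of Corollary 3. Infinite outcome sets will need a different notion of shattering, as they already do in multiclass learning (Brukhim et al. 2022).

## Appendix A: Omitted Proofs in Section 3

### A.1 Proof of Lemma 1

Let $E$ be a conflict. The convex set $\{(w_z(q))_{z\in E}:q\in\mathcal Q\}$ is disjoint from the open orthant $(-\infty,\lambda)^E$. Separating them gives a distribution $\nu_0$ on $E$ with $\mathbb E_{\nu_0}w_z(q)\ge\lambda$ for all $q$.

For any distribution $\nu$ on symbols $z=(p,v)$, we have $\mathbb E_\nu w_z(q)=\ell(q,\mathbb E_\nu p)-\mathbb E_\nu v$. Minimize $\sum_z\nu_zv_z$ over $\nu\in\mathbb R^E_{\ge0}$, subject to $\sum_z\nu_zp_z=\mathbb E_{\nu_0}p$. These $K$ equations force $\sum_z\nu_z=1$. An optimal vertex has at most $K$ nonzero entries and is the required $\nu$.

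The support of $\nu$ is an edge. Hence a free set is not a conflict, which is the second claim. ∎

### A.2 Proof of Lemma 2

Let $\Psi(V)$ be the number of cubes of $V$. Every nonempty $V$ has the cube of size zero, and $\Psi(\mathcal H)\le(1+m|\mathcal E|)^d$.

Fix $V$ and a coordinate $t$, and write $V_z=\{h\in V:h_t=z\}$. Every cube of $V_z$ is a cube of $V$ that avoids $t$. Fix an edge $E$. Let $a$ be the number of cubes of $V$ that avoid $t$, and let $c$ be the number of cubes common to all $V_z$ with $z\in E$. Adding $t$ and $E$ to a common cube gives a new cube of $V$, so $a+c\le\Psi(V)$. Therefore
$$\sum_{z\in E}\Psi(V_z)\le(|E|-1)a+c\le(|E|-1)\Psi(V).$$
Some $z\in E$ thus has $\Psi(V_z)\le(1-1/k)\Psi(V)$. This shows that
$$\Lambda_t=\{z:\Psi(V_z)>(1-1/k)\Psi(V)\}$$
is free.

(a) Start from $V=\mathcal H$ and read $h$ from left to right. At step $t$, output $\Lambda_t$. If $h_t\notin\Lambda_t$, record $(t,h_t)$ and replace $V$ by $V_{h_t}$. Otherwise leave $V$ unchanged. For $h\in\mathcal H$, the set $V$ always contains $h$, so $\Psi(V)\ge1$. Each record multiplies $\Psi(V)$ by at most $1-1/k$. Hence there are at most $k\log\Psi(\mathcal H)\le D$ records.

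(b) Group the sequences by their lists of records. There are at most $(1+m|\Sigma|)^D$ lists, and a list determines $V$ at every step. Within a group, the symbols at coordinate $t$ either all equal one recorded symbol or all lie in $\Lambda_t$. In both cases they form a free set. ∎

## Appendix B: Omitted Proofs in Section 4

### B.1 Proof of Theorem 2

Let $x_1,\dots,x_d$ be $\gamma$-shattered with colorings $c_i$. Set $\eta=\tau/(16d)$ and $\lambda=\gamma-2\eta>2\eta$. Let $\mathcal H$ be the set of symbol sequences on these contexts, and let $d'$ be the largest size of a cube of $\mathcal H$.

**Step 1: a large cube.** Lemma 2(b) partitions $\mathcal H$ into $M$ parts, where
$$\log M\lesssim K^4d'\log^2(2d/\tau).$$
Fix a part. By Lemma 1 and (1), there are $q_1,\dots,q_d$ such that $r_{s,b}(x_i,q_i)<\gamma$ for all $i$ and all pairs whose sequence lies in the part. Such a pair can witness a pattern $j\in[K]^d$ only if $j_i\ne c_i(q_i)$ for every $i$. Thus $M(K-1)^d\ge K^d$, so $\log M\ge d/K$ and
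$$d'\gtrsim\frac{d}{K^5\log^2(2d/\tau)}.$$

**Step 2: a hard prior.** Let $\mu$ be uniform on the contexts of a cube of size $d'$. It remains to prove that $n^*_\mu(\gamma-\tau,1/2)\ge\tau d'/4-16/\tau$. We may assume $d'\ge64/\tau^2$, since otherwise the right side is negative. Consider a learner with $n\le\tau d'/4$ examples.

For each edge $E_i$ of the cube, draw $z_i=(p_i,v_i)$ independently from the distribution $\nu_i$ of Lemma 1. Choose a pair $(s,b)$ with these symbols. By (1), the output $\hat f$ satisfies
$$\operatorname{Reg}_s(\hat f)\ge Z-2\eta,\qquad Z=\frac1{d'}\sum_iw_{z_i}(\hat f(x_i)).$$

Modify the experiment by drawing labels at $x_i$ from $p_i$ instead of $s(x_i)$. This changes the joint law by at most $n\eta/2\le1/32$ in total variation.

In the modified experiment, condition on the sample, the learner's randomness, and the symbols at observed contexts. The other symbols remain independent with laws $\nu_i$. So $Z$ has conditional mean at least $\lambda-2n/d'\ge\lambda-\tau/2$, and conditional variance at most $1/d'$. By Chebyshev's inequality, $Z>\lambda-3\tau/4$ with probability at least $3/4$.

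In the original experiment, therefore, the regret exceeds $\gamma-4\eta-3\tau/4\ge\gamma-\tau$ with probability greater than $1/2$. The same then holds for some fixed source. ∎

### B.2 Proof of Theorem 3

For the upper bound, minimize the empirical loss over a smallest cover and apply Hoeffding's inequality with deviation $\tau/2$.

For the lower bound, take a learner that uses $n=n^*_\mu(\epsilon,1/2)<\infty$ examples. Run it on contexts from $\mu$ with independent uniform labels, and call its output $f$. Every label sequence has probability $K^{-n}$, so for each $s\in S$,
$$\mathbb P(\operatorname{Reg}_s(f)\le\epsilon)\ge K^{-n}/2 .$$
We must turn this guarantee for each source into one list that serves all sources.

Work in the Hilbert space $L_2(\mu;\mathbb R^K)$. We have $L_s(f)=\langle s,g_f\rangle$, where $g_f(x)=(\ell(f(x),y))_{y\in[K]}$. Here $\|s\|\le1$ and $\|g_f\|\le\sqrt K$. Put $t_s=\inf_bL_s(b)+\epsilon\in[0,2]$ and
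$$\psi_s(f)=\min\Big\{1,\ \max\Big\{0,\ 1-\frac{\langle s,g_f\rangle-t_s}{\tau}\Big\}\Big\}.$$
Then $\mathbb E\psi_s(f)\ge K^{-n}/2$.

Let $f_1,\dots,f_M$ be independent copies of $f$, and let $\xi_i$ be independent uniform signs. Fact 2 and the Cauchy–Schwarz inequality give
$$\mathbb E\sup_s\Big[\mathbb E\psi_s(f)-\frac1M\sum_i\psi_s(f_i)\Big]\le\frac{2}{\tau M}\,\mathbb E\Big[\Big\|\sum_i\xi_ig_{f_i}\Big\|+2\Big|\sum_i\xi_i\Big|\Big]<\frac{5\sqrt K}{\tau\sqrt M}.$$
For $M=\lceil100K^{2n+1}/\tau^2\rceil$, the right side is at most $K^{-n}/2$. So in some realization, every $s$ has an index $i$ with $\psi_s(f_i)>0$, which means $\operatorname{Reg}_s(f_i)<\epsilon+\tau$. Hence $N_\mu(\epsilon+\tau)\le101K^{2n+1}/\tau^2$.

The cover consists of outputs of the learner, so the argument also applies to deterministic policies. ∎

### B.3 Proof of Corollary 2

Suppose that (3) holds. By convexity, every mixed action whose mean $a$ satisfies $\xi_i(a-\theta_i)\le0$ has regret at least $\gamma$ at $x_i$. Coloring mixed actions by the side of their mean gives $\operatorname{tdim}_\gamma\le\dim_\gamma$. So Theorem 2 carries over.

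Theorem 1 uses the dimension only in Step 1. For an edge $\{z,z'\}$, the sets $\{a:w_z(a)<\lambda\}$ and $\{a:w_{z'}(a)<\lambda\}$ are disjoint, nonempty, relatively open intervals. Choose $\theta$ between them and in neither. By (1), a pair with symbol $z$ has its benchmark action in the first interval and satisfies $r_{s,b}(x,\theta)\ge\lambda-2\eta=\gamma$. The same holds for $z'$ and the second interval. Thus every cube satisfies (3).

Finally, suppose again that (3) holds. The Lipschitz condition gives $|b(x_i)-\theta_i|\ge\gamma$, so $B$ straddles intervals of length $2\gamma$. Choose subgradients $g_{i,y}\in[-1,1]$ of $\ell(\cdot,y)$ at $\theta_i$, and set $g_i(p)=(1-p)g_{i,0}+pg_{i,1}$. Convexity gives $g_i(s(x_i))(b(x_i)-\theta_i)\le-\gamma$, and hence $\xi_ig_i(s(x_i))\le-\gamma$. So $S$ straddles the intervals $\{p:|g_i(p)|\le\gamma\}$. These have length at least $\gamma$, because $g_i$ is 2-Lipschitz. ∎

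## Appendix C: Omitted Proofs in Section 5

### C.1 Statement and proof of Lemma 3

Let $H$ be the binary entropy function. For a finitely supported random variable $u$, write $\mathcal J_g(u)=g(\mathbb Eu)-\mathbb Eg(u)$. For an interval $I$, let $\mathcal J_g(I)$ be this quantity when $u$ is uniform on the two endpoints of $I$.

**Lemma 3.** *Suppose that $G(I,A)<\epsilon$ for every interval $I\subseteq P$ with $\chi(I)\le\kappa$. Then every finitely supported $u$ with values in $P$ satisfies*
$$\mathcal J_{\Phi_A}(u)\le4\epsilon+\frac{24\epsilon}{\kappa}\,\mathcal J_H(u).$$

**Step 1: short intervals.** Let $I=[p-\sigma,p+\sigma]\subseteq P$ have $\chi(I)\le\kappa$. We claim that $\mathcal J_{\Phi_A}(I)\le2\epsilon$. If $\Phi_A(p)=\Phi(p)$, then $\mathcal J_{\Phi_A}(I)=G(I,A)$ and we are done.

Otherwise, let $O$ be the component of $\{\Phi_A>\Phi\}$ that contains $p$. At each point of $O$, some action to the left or to the right of $A$ beats all of $A$. These two conditions are open, and by convexity they exclude each other. So the same one holds throughout $O$. Convexity then gives an endpoint $a^*$ of $A$ such that the nonnegative function $e=\ell(a^*,\cdot)-\Phi_A$ vanishes on the closure of $O$.

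Now $\mathcal J_{\Phi_A}(I)=(e(p-\sigma)+e(p+\sigma))/2$. Suppose this is positive and, by symmetry, that $e(p-\sigma)\ge\mathcal J_{\Phi_A}(I)$. Then $O$ has an endpoint $p'=(1-t)(p-\sigma)+tp$ with $0<t<1$. At this point $\Phi_A(p')=\Phi(p')$ and $e(p')=0$.

Let $I'=[p'-t\sigma,p'+t\sigma]\subseteq I$. Concavity gives $p'(1-p')\ge tp(1-p)$, so $\chi(I')\le\kappa$. Therefore
$$\epsilon>G(I',A)=\mathcal J_{\Phi_A}(I')\ge e(p-\sigma)/2,$$
which proves the claim.

**Step 2: all intervals.** Let $I_-,I_0,I_+$ be the intervals of half the length of $I$ centered at $p-\sigma/2$, $p$ and $p+\sigma/2$. For every function $g$,
$$\mathcal J_g(I)=\mathcal J_g(I_-)+2\mathcal J_g(I_0)+\mathcal J_g(I_+).\tag{4}$$
Since $\sigma\le\min\{p,1-p\}$, each of the three intervals has $\chi\ge\chi(I)/6$, and also $\chi(I)\le2\sigma$. Since $-H''(x)=1/(x(1-x))$ is convex,
$$\mathcal J_H(I)=-\frac12\int_{-\sigma}^{\sigma}(\sigma-|t|)H''(p+t)\,dt\ge\chi(I)/2 .$$

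Put $F=\Phi_A-(24\epsilon/\kappa)H$. If $\chi(I)>\kappa$, apply (4) recursively, stopping at each interval with $\chi\le\kappa$. The recursion ends because $\chi\le2\sigma$. Each final interval has $\mathcal J_H\ge\kappa/12$, so Step 1 gives $\mathcal J_F\le0$ there. Hence $\mathcal J_F(I)\le0$. Together with Step 1, this gives $\mathcal J_F(I)\le2\epsilon$ for every $I\subseteq P$.

**Step 3: all distributions.** We use a standard argument on approximate convexity (Ng and Nikodem 1993). Subtract from $F$ its chord over a subinterval of $P$, and let $M$ be the maximum of the difference there. If $M>0$, apply Step 2 to the interval centered at a maximizer and reaching the nearer end of the chord. This gives $M-M/2\le2\epsilon$.

So $\mathcal J_F(u)\le4\epsilon$ whenever $u$ takes at most two values. Every finitely supported distribution on the line is a mixture of such distributions with the same mean, and the lemma follows. ∎

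### C.2 Proof of Theorem 4(a)

Set $\eta=n^{-2}$. Since $W$ is nonincreasing, we may assume $\epsilon\ge\eta$. Until Step 4, fix contexts $x_1,\dots,x_n$ known to the learner, with labels revealed one at a time.

**Step 1: partitions.** In this proof, the symbol of $(s,b)$ at $x$ is $(s(x),b(x))$, with both coordinates rounded down to multiples of $\eta$. For a set $E$ of symbols $(p,a)$, define the possibly empty intervals
$$P(E)=[\min p+\eta,\ \max p],\qquad A(E)=[\min a+\eta,\ \max a].$$
Let $\kappa_j=2^{j-1}/n$ for $0\le j\le J=\lceil\log_22n\rceil$. Call $E$ an edge at level $j$ if $|E|\le4$, $A(E)\neq\emptyset$, and some interval $I\subseteq P(E)$ has $\chi(I)\le\kappa_j$ and $G(I,A(E))\ge\epsilon$. Every edge has at least two elements.

On a cube, $S$ straddles the intervals $I$ and $B$ straddles the intervals $A(E)$. So a cube has size at most $\kappa_jW(\epsilon)\le\kappa_jn$. Lemma 2(b) gives a partition of $S\times B$ into $M_j$ parts, with
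$$M_0=1,\qquad\log M_j\lesssim\kappa_jn\log^2n .\tag{5}$$

Let $Z_j$ be the cell containing $(s,b)$ in the common refinement of partitions $0,\dots,j$. Let $Z_{J+1}=\{(s,b)\}$. Write $P_{t,j}$ and $A_{t,j}$ for the closed convex hulls of the source values and of the benchmark values of $Z_j$ at $x_t$.

**Step 2: Jensen gaps within a cell.** We claim that, for $j\le J$ and finitely supported $u$ with values in $P_{t,j}$,
$$\mathcal J_{\Phi_{A_{t,j}}}(u)\lesssim\epsilon+\frac{\epsilon}{\kappa_j}\mathcal J_H(u).\tag{6}$$
Let $E$ be the set of symbols of the cell at $x_t$. If $P(E)$ or $A(E)$ is empty, the corresponding hull has length at most $\eta$. The left side of (6) is then at most $2\eta$, since $\ell(a,p)$ is 1-Lipschitz in each argument.

Otherwise, at most four extreme symbols determine $P(E)$ and $A(E)$. They do not form an edge, so Lemma 3 applies to these two intervals. Replace $A_{t,j}$ by $A(E)$ and project $u$ onto $P(E)$. Each replacement moves points by at most $\eta$. The left side of (6) changes by at most $4\eta$, and $\mathcal J_H$ changes by at most $2H(\eta)\lesssim1/n\lesssim\kappa_j$. This proves (6).

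**Step 3: Bayesian regret.** Draw $(s,b)$ from any finitely supported prior, and then draw independent labels $Y_t\sim\text{Bernoulli}(s(x_t))$. Put $p_{t,j}=\mathbb E[s(x_t)\mid Y_{<t},Z_j]$.

Given $(Y_{<t},Z_j)$, the variable $p_{t,j+1}$ lies in $P_{t,j}$ and has mean $p_{t,j}$. Also $A_{t,j+1}\subseteq A_{t,j}$. So (6) yields
$$\mathbb E\Phi_{A_{t,j}}(p_{t,j})-\mathbb E\Phi_{A_{t,j+1}}(p_{t,j+1})\lesssim\epsilon+\frac{\epsilon}{\kappa_j}\,\mathsf I(Y_t;Z_{j+1}\mid Y_{<t},Z_j),\tag{7}$$
where $\mathsf I$ denotes mutual information. By the chain rule, the information terms sum over $t$ to at most $\log M_{j+1}$ when $j<J$. When $j=J$ they sum to at most $n\log2$, and $\kappa_J\ge1$.

Since $Z_0$ is constant, a learner that knows the prior can act optimally for $p_{t,0}$. Its expected loss at step $t$ is $\mathbb E\Phi(p_{t,0})\le\mathbb E\Phi_{A_{t,0}}(p_{t,0})$. At the other end of the chain, $\Phi_{A_{t,J+1}}(p_{t,J+1})=\ell(b(x_t),s(x_t))$. Summing (7) over $t$ and $j$ and using (5), we find that its expected cumulative regret is at most $Cn\epsilon\log^3n$, for a universal constant $C$.

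**Step 4: removing the prior.** The strategies $a_t:\{0,1\}^{t-1}\to[0,1]$, $t\in[n]$, form a compact convex set. For each $(s,b)$, the expected cumulative regret is continuous and convex in the strategy. By Fact 1, one strategy $a_t(Y_{<t};x_1,\dots,x_n)$ meets the bound of Step 3 for every pair.

Given an i.i.d. sample, output
$$\hat f(x)=\frac1n\sum_{t=1}^na_t(Y_{<t};X_1,\dots,X_{t-1},x,X_{t+1},\dots,X_n).$$
The $t$th function in the sum does not depend on $(X_t,Y_t)$. Its expected risk therefore equals the expected loss of the strategy at step $t$. By convexity, $\mathbb EL_s(\hat f)-L_s(b)\le C\epsilon\log^3n$ for every $b$. ∎

### C.3 Proof of Theorem 4(b)

We use Assouad's method. Take a configuration for $W_0(\epsilon)$ with total weight greater than $n$. Give $x_i$ mass $\mu_i$ proportional to $1/\chi(P_i)$, so that $\mu_i\chi(P_i)\le1/n$. Choose the endpoints uniformly and independently.

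Since some benchmark acts optimally, the regrets of any action at $x_i$ under the two endpoints are nonnegative and sum to at least $2\epsilon$. The Hellinger affinity of the two Bernoulli laws is
$$\sqrt{p^2-\sigma^2}+\sqrt{(1-p)^2-\sigma^2}\ge1-\chi(P_i).$$
So two sample laws that differ only in endpoint $i$ have affinity at least $(1-1/n)^n\ge1/4$. By Fact 3, their overlap is at least $1/32$. The average regret at each $x_i$ is thus at least $\epsilon/32$. ∎

### C.4 Proof of Corollary 3

A convex class that straddles intervals attains every vector $v$ in their product. Otherwise some linear functional would be strictly smaller on all $2^d$ witnesses than on $v$. This fails for the witness whose sign pattern matches the coefficients of the functional.

(a) Take a configuration for $W(\epsilon)$. We have $G(P_i,[0,1])\ge G(P_i,A_i)\ge\epsilon$, and $S$ attains every choice of endpoints. In the first case, $B$ contains the required optimal policies by assumption.

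In the second case, $G(P_i,A_i)>0$ forces $A_i$ to have positive length. So $B$ realizes all binary patterns on the contexts, and an optimal action always lies in $\{0,1\}$. In both cases $W_0\ge W$, and Theorem 4 applies.

(b) For the squared loss, $\Phi_A(p)=\Phi(p)+\operatorname{dist}(p,A)^2/2$. Let $o$ be the length of $P\cap A$. The distances from the endpoints of $P$ to $A$ sum to at least $2\sigma-o$. Hence
$$G(P,A)\le\frac{\sigma^2}2-\frac{(2\sigma-o)^2}8\le\frac12\min\{\sigma^2,\sigma o\}.$$

Group the contexts of a configuration for $W(\epsilon)$ according to $\sigma_i\in(u/2,u]$, for dyadic $u\in[\sqrt\epsilon,1]$. Within a group, both classes straddle the intervals $P_i\cap A_i$, which have length at least $2\epsilon/u$. Each weight is at most $u^{-2}$. Therefore
$$W(\epsilon)\le\sum_uu^{-2}\operatorname{afat}_{\epsilon/u}=O\big((\epsilon^{-1-\alpha/2}+\epsilon^{-\alpha})\log(2/\epsilon)\big),$$
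and Theorem 4(a) gives the upper bound.

Under the additional assumptions, both classes attain every choice of endpoints of their common intervals. Thus $W_0(\beta^2/2)\ge\frac3{16}\beta^{-2}\operatorname{afat}_\beta$, and Theorem 4(b) gives the lower bound. ∎

## Appendix D: Standard Facts

**Fact 1** (Fan 1953). Let $(\phi_h)$ be continuous convex functions on a compact convex subset of Euclidean space. If every finite convex combination of them has minimum at most $c$, then some point satisfies $\phi_h\le c$ for all $h$.

**Fact 2** (Shalev-Shwartz and Ben-David 2014, Lemmas 26.2 and 26.9). Let $Z,Z_1,\dots,Z_M$ be i.i.d., let $\xi_i$ be independent uniform signs, and let $\psi$ be $L$-Lipschitz. For any uniformly bounded class $\mathcal G$,
$$\mathbb E\sup_{g\in\mathcal G}\Big[\mathbb E\psi(g(Z))-\frac1M\sum_i\psi(g(Z_i))\Big]\le\frac{2L}M\,\mathbb E\sup_{g\in\mathcal G}\sum_i\xi_ig(Z_i).$$

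**Fact 3** (Le Cam's inequality). Any two discrete distributions satisfy $\sum_\omega\min\{P_\omega,Q_\omega\}\ge\frac12\big(\sum_\omega\sqrt{P_\omega Q_\omega}\big)^2$.

## References

- Abernethy, J., Agarwal, A., Bartlett, P., Rakhlin, A. (2009). A stochastic view of optimal regret through minimax duality. *COLT*.
- Alon, N., Ben-David, S., Cesa-Bianchi, N., Haussler, D. (1997). Scale-sensitive dimensions, uniform convergence, and learnability. *J. ACM*.
- Alon, N., Hanneke, S., Holzman, R., Moran, S. (2021). A theory of PAC learnability of partial concept classes. *FOCS*.
- Anthony, M., Bartlett, P. (1999). *Neural Network Learning: Theoretical Foundations*. Cambridge University Press.
- Asadi, A., Abbe, E., Verdú, S. (2018). Chaining mutual information and tightening generalization bounds. *NeurIPS*.
- Benedek, G., Itai, A. (1991). Learnability with respect to fixed distributions. *Theoretical Computer Science*.
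- Brukhim, N., Carmon, D., Dinur, I., Moran, S., Yehudayoff, A. (2022). A characterization of multiclass learnability. *FOCS*.
- Charikar, M., Pabbaraju, C. (2023). A characterization of list learnability. *STOC*.
- Daniely, A., Schapira, M., Shahaf, G. (2015). Inapproximability of truthful mechanisms via generalizations of the VC dimension. *STOC*.
- David, O., Moran, S., Yehudayoff, A. (2016). Supervised learning through the lens of compression. *NeurIPS*.
- Fan, K. (1953). Minimax theorems. *PNAS*.
- Goldman, S., Kearns, M., Schapire, R. (1995). On the sample complexity of weakly learning. *Information and Computation*.
- Gopalan, P., Kalai, A., Reingold, O., Sharan, V., Wieder, U. (2022). Omnipredictors. *ITCS*.
- Hopkins, M., Kane, D., Lovett, S., Mahajan, G. (2022). Realizable learning is all you need. *COLT*.
- Hu, L., Peale, C. (2023). Comparative learning: A sample complexity theory for two hypothesis classes. *ITCS*. arXiv:2211.09101.
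- Hu, L., Peale, C., Reingold, O. (2022). Metric entropy duality and the sample complexity of outcome indistinguishability. *ALT*.
- Moran, S., Yehudayoff, A. (2016). Sample compression schemes for VC classes. *J. ACM*.
- Ng, C. T., Nikodem, K. (1993). On approximately convex functions. *Proc. AMS*.
- Qian, J., Rakhlin, A., Zhivotovskiy, N. (2024). Refined risk bounds for unbounded losses via transductive priors. Preprint.
- Rakhlin, A., Sridharan, K., Tsybakov, A. (2017). Empirical entropy, minimax regret and minimax risk. *Bernoulli*.
- Shalev-Shwartz, S., Ben-David, S. (2014). *Understanding Machine Learning*. Cambridge University Press.
- Yang, Y., Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*.
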